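\documentclass[11pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\bi}{\mathbf i}
\newcommand{\bj}{\mathbf j}
\newcommand{\bn}{\mathbf n}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Inverse regression for slowly mixing random fields]
{Inverse regression for slowly mixing random fields:
asymptotic normality and the sharp smoothness threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of $\Sigma_e=\var\E(X|Y)$, the matrix on which
\emph{inverse regression} rests, from a strongly mixing random field on
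$\Z^N$. We first prove a linear expansion of the kernel estimator of
Loubes and Yao with no mixing rate, no local dependence condition and a
smaller remainder. We then determine how much smoothness the $\sqrt n$
rate requires. If the mixing coefficients decay like $t^{-\theta}$, for
any $\theta>0$, the critical H\"older exponent of the inverse regression
is $s^*=\max\{1/4,\,N/(2N+4\theta)\}$. Above $s^*$ a spatial jackknife is
asymptotically normal, even if $Y$ has no density. Below $s^*$ no
estimator attains the $\sqrt n$ rate. When $Y$ has a regular density we
obtain the minimax rate up to constants.
\end{abstract}
\maketitle

\noindent\textsc{Keywords:} Inverse regression; Random fields; Strong
mixing; Kernel estimator; Jackknife; Minimax rate.

\section{Introduction}

Data collected over a region, as in soil science, oceanography or
epidemiology, are dependent, and it is hard to know how fast the
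dependence fades with distance. Nonparametric regression for such data
(see Biau and Cadre \cite{BC}) also becomes inaccurate when the regressor
$X\in\R^d$ has many components. One therefore looks for a few linear
combinations of $X$ that carry its information on the response $Y$.

The \emph{inverse regression} method of Li \cite{Li} finds such
combinations, under a linearity condition on $X$, as the leading
eigenvectors of $\Sigma^{-1}\Sigma_e$. Here $\Sigma=\var X$,
$\Sigma_e=\var r(Y)$ and $r(y)=\E(X|Y=y)$. The delicate step is the
estimation of $\Sigma_e$.

For \emph{i.i.d.} data this problem has a long history. Zhu and Fang
\cite{ZF} proved the asymptotic normality of a kernel estimator. Efficient
estimation is treated by Doksum and Samarov \cite{DS}, by Da Veiga, Loubes
and Sol\'is \cite{DLS}, and by Dette and Han \cite{DH}, who use a pilot
estimate of $r$ with error $o_p(n^{-1/4})$. For quadratic functionals of
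this kind the $\sqrt n$ rate is lost below smoothness $s=1/4$, where the
rate $n^{-4s/(1+4s)}$ appears; see Bickel and Ritov \cite{BR} and Robins
et al.\ \cite{R08,R09}. K\"allberg and Seleznjev \cite{KS} treat quadratic
density functionals under $m$-dependence.

The spatial case was introduced by Loubes and Yao \cite{LY}. They study
the kernel estimator on a strongly mixing field with coefficients
$O(t^{-\theta})$, $\theta>2N$. They assume a local dependence condition,
two derivatives for $r$ and for the density $f$ of $Y$, and a moment
condition on $r(Y)/f(Y)$. Affossogbe, Nkiet and Ogouyandjou \cite{ANO}
treat the kernel SAVE method, again with $\theta>2N$. Chatla and Liu
\cite{CL} obtain rates for functional regressors at irregular sites. Their
mixing coefficients may grow with the size of the sets, but must decay
fast, and they also assume two derivatives.

To our knowledge, it was not known how much mixing and how much smoothness
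are really needed. We answer this question for the notion of strong mixing
used in \cite{LY}.
\begin{itemize}
\item For the estimator of \cite{LY} no mixing rate is needed.
Theorem~\ref{t:kernel} also removes the local dependence condition,
reduces the remainder and covers Gaussian fields.
\item Our main result, Theorem~\ref{t:main}, treats every $\theta>0$ and,
subject to a moment condition, every law of $Y$. The $\sqrt n$ rate, with
a Gaussian limit, is attainable when the H\"older exponent of $r$ exceeds
\begin{equation}\label{e:sstar}
s^*=\max\Big\{\frac14,\ \frac{N}{2N+4\theta}\Big\},
\end{equation}
and it is not attainable below $s^*$. So the threshold of the
\emph{i.i.d.} case persists exactly when $\theta\ge N/2$.
\item For a regular density, Theorem~\ref{t:rate} gives the minimax rate.
It contains a term that is absent for independent data.
\end{itemize}

Section~\ref{s:set} describes the setting and gives a variance inequality
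for $U$-statistics. The estimators and the theorems are in
Section~\ref{s:est}. Section~\ref{s:pred} applies them to the process used
in spatial prediction, and Section~\ref{s:con} concludes. The proofs are
in Section~\ref{s:proofs}.

\section{General setting and preliminary results}\label{s:set}

\subsection{Notation and assumptions}
Let $Z_\bi=(X_\bi,Y_\bi)$, $\bi\in\Z^N$, be a strictly stationary field
with values in $\R^d\times\R$. Let $Z=(X,Y)$ have its marginal law $P$.
We assume $\E\|X\|^4<\infty$ and put $\mu=\E X$. The field is observed on
$\mathcal I_\bn=\prod_{k\le N}\{1,\dots,n_k\}$, which has
$n=n_1\cdots n_N$ sites. Limits are taken as $\min_k n_k\to\infty$ with
the ratios $n_j/n_k$ bounded, and inequalities are meant for large $n$.

We write $P_A$ for the empirical measure of $(Z_\bi)_{\bi\in A}$,
$P_n=P_{\mathcal I_\bn}$, $Qg=\int g\,dQ$ and $\overline X=P_nX$. For
$I\subset\R$, $\one_I$ is the indicator of $\{Y\in I\}$. The $L^q$ norm of
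a random variable is $\|\cdot\|_q$. The letters $c,C$ denote positive
constants that do not depend on $n$.

\subsection{Spatial dependence}
Let $\mathcal B(S)=\sigma(Z_\bi,\bi\in S)$. We assume that for some
nonincreasing function $\chi$ with $\chi(t)\to0$, and all disjoint finite
sets $S,S'$,
\begin{equation}\label{e:mix}
\sup_{A\in\mathcal B(S),\,B\in\mathcal B(S')}
|\Prob(A\cap B)-\Prob(A)\Prob(B)|\le\chi(\operatorname{dist}(S,S')),
\end{equation}
where the distance is Euclidean. This is the standing assumption of
\cite{LY}, namely their condition (2.1) with $\psi\equiv1$. Put
$\rho(t)=\min\{1,2\pi\chi(t)\}$ and fix an integer $t_0$ with
$\rho(t_0)\le1/2$. The following facts are known.

\begin{lem}\label{l:known}
Assume \eqref{e:mix}.
\begin{enumerate}
\item (Bradley \cite{B93}.) If $U,V$ are square integrable and measurable
for $\mathcal B(S)$, $\mathcal B(S')$, and
$\operatorname{dist}(S,S')\ge t$, then
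$|\cov(U,V)|\le\rho(t)(\var U\var V)^{1/2}$.
\item (Rosenthal inequality, \cite[Theorem 2.1]{UP}.) For $q\ge2$ and
finitely many centered variables $\zeta_\bi=g_\bi(Z_\bi)$,
\[
\E\Big|\sum\zeta_\bi\Big|^q\le C(q,N,t_0)
\Big[\sum\E|\zeta_\bi|^q+\Big(\sum\E\zeta_\bi^2\Big)^{q/2}\Big].
\]
\item (Bradley \cite{B92}.) If $Pg^2<\infty$, then $n\var(P_ng)$ has a
finite limit $\sigma^2\ge0$, and $\sqrt n(P_n-P)g\to\mathcal N(0,\sigma^2)$
in law.
\end{enumerate}
\end{lem}

\subsection{A result on $U$-statistics}
Our estimators lead to degenerate $U$-statistics that are sums, over many
cells, of products of centered sums. The next lemma says that the cells
contribute to the variance as if they were uncorrelated, however slowly
$\chi$ decreases. Its proof adapts the random signs that Bradley
\cite{B92} and Bryc and Smole\'nski \cite{BS} used for linear statistics.

\begin{lem}\label{l:U}
Let $A_1,\dots,A_k$ be finite sets of sites at mutual distances at least
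$t_0$. For $l\le k$ let $(g_{lc})_{c\in\mathcal C}$ be a finite family in
$L^{q_l}(P)$, where $\sum_l1/q_l\le1/2$. Suppose that for each $l$ and $z$
at most $\kappa$ of the numbers $g_{lc}(z)$ are nonzero. Put
\[
S_{lc}(B)=\sum_{\bi\in B}\big(g_{lc}(Z_\bi)-Pg_{lc}\big),\qquad
V_{lc}(B)=\sum_{\bi\in B}\big(g_{lc}(Z_\bi)^2+Pg_{lc}^2\big).
\]
Then, for real $a_c$, the statistic $W=\sum_ca_c\prod_lS_{lc}(A_l)$
satisfies
\[
\var W\le C(k,N,t_0)\,\kappa\max_{B_l\subset A_l}
\sum_{\substack{L\subset\{1,\dots,k\}\\|L|\text{ odd}}}\sum_ca_c^2\,
\E\Big[\prod_{l\in L}V_{lc}(B_l)\prod_{l\notin L}S_{lc}(B_l)^2\Big].
\]
\end{lem}

\section{Estimation of the covariance of the inverse regression}
\label{s:est}

Define
\[
\Lambda(Z)=(X-\mu)(X-\mu)^T-(X-r(Y))(X-r(Y))^T-\Sigma_e .
\]
In the \emph{i.i.d.} model this is the efficient influence function
\cite{DS,DH}. We call an estimator $T_n$ \emph{asymptotically linear} if
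$T_n-\Sigma_e=P_n\Lambda+o_p(n^{-1/2})$. By Lemma~\ref{l:known}(3) and the
Cram\'er--Wold device, such an estimator satisfies
\begin{equation}\label{e:clt}
\sqrt n\,(T_n-\Sigma_e)\xrightarrow{\mathcal L}\mathcal N(0,\Gamma),
\qquad\Gamma=\lim n\var(P_n\Lambda).
\end{equation}

\subsection{Weak consistency without a mixing rate}
Suppose here that $Y$ has a density $f$, and put $\varphi=rf$. For a
bandwidth $h=h_n$, a trimming level $e=e_n$ and $K_h=h^{-1}K(\cdot/h)$, let
\[
f_n(y)=P_n[K_h(y-Y)],\quad\varphi_n(y)=P_n[XK_h(y-Y)],\quad
r_{e,n}=\frac{\varphi_n}{\max(e,f_n)} .
\]
The estimator of \cite{LY} is
$\Sigma_{e,n}=P_n[r_{e,n}(Y)r_{e,n}(Y)^T]-\overline X\,\overline X^T$. Set
\[
\mathcal L_n=\E\frac{1+\|X\|^4}{\max(e,f(Y))},\qquad
\tau_n=\E\big[\|r(Y)\|^2\one_{\{f\le2e\}}\big].
\]

\begin{thm}\label{t:kernel}
Assume \eqref{e:mix}. Let $f$ and $\varphi$ have bounded second
derivatives on $\R$, and let $K$ be a Lipschitz probability density with
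mean zero and compact support. If $e\to0$, $h^2/e\to0$ and
$nhe\ge n^\gamma$ for some $\gamma>0$, then
\[
\Sigma_{e,n}-\Sigma_e=P_n\Lambda+o_p(n^{-1/2})
+O_p\Big(\mathcal L_n\Big(h^2+\frac1{nh}\Big)+\tau_n\Big).
\]
\end{thm}

\begin{cor}[Central limit theorem]\label{c:clt}
If moreover $\mathcal L_n(h^2+(nh)^{-1})+\tau_n=o(n^{-1/2})$, then
$\Sigma_{e,n}$ satisfies \eqref{e:clt}.
\end{cor}

\begin{rem}
Theorem 3.1 of \cite{LY} assumes $nh^3=o(\log n)$ and
$nh^{\theta_1}/\log n\to\infty$ with $\theta_1>1$. Its bound is at least
$\log n/(nhe^2)$. Whenever that bound tends to zero, our conditions on $h$
and $e$ hold. Since $\mathcal L_n\le C/e$, the term
$\mathcal L_n(h^2+(nh)^{-1})$ is then smaller than that bound by a factor
$o(e)$. The tail condition (3.2) of \cite{LY}, taken at the level $2e$,
gives $\tau_n=o(1/n)$.

The term $P_n\Lambda$ does not appear in Theorem 3.1 and Corollary 3.2 of
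the arXiv version of \cite{LY}. It has exact order $n^{-1/2}$ when
$\Gamma\ne0$, so it cannot be left out. The limiting covariance is
$\Gamma$, which in general differs from $\var(r(Y)r(Y)^T)$.
\end{rem}

\subsection{The smoothness threshold for an arbitrary response}
From now on $Y$ need not have a density. Fix $M\ge1$ and $p>4$. For
$0<s<1/2$ let $\mathcal H(s,\chi)$ be the class of stationary fields
satisfying \eqref{e:mix} and
\begin{gather*}
\E\|X\|^p\le M,\qquad\E|Y|^{4/(1-2s)}\le M,\\
\|r(y)-r(y')\|\le M|y-y'|^s\quad\text{for }y,y'\in\R,\ |y-y'|\le1 .
\end{gather*}

The estimator is built in two steps. We first truncate the Haar expansion
of $r$ adapted to the law of $Y$. Let $\mathcal D_j$ be the set of
intervals $[k2^{-j},(k+1)2^{-j})$, $k\in\Z$, and let
$J=\lceil\log_2n\rceil$. For a law $Q$ put $\pi_I(Q)=Q\one_I$ and
$r_I(Q)=Q[X\one_I]/\pi_I(Q)$, with $0/0=0$. Put $d_I=r_I$ for
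$I\in\mathcal D_0$. For $I\in\mathcal D_j$, $j\ge1$, put $d_I=r_I-r_{I'}$,
where $I'\in\mathcal D_{j-1}$ contains $I$. Let $\omega:\R\to[0,1]$ be
$C^\infty$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.
Define
\[
T(Q)=\sum_{j=0}^J\sum_{I\in\mathcal D_j}
\omega\big(\pi_I(Q)/h\big)\,\pi_I(Q)\,d_I(Q)d_I(Q)^T .
\]
Thus $h$ is now a bandwidth on the probability scale.

We then remove the bias with the generalized jackknife \cite{SGO,Ko},
applied to distant parts of the region. Given an integer $R\ge2$, let
$t=\lfloor n_1/(2R)\rfloor$ and define the slabs
\[
A_a=\{\bi\in\mathcal I_\bn:(a-1)t<i_1\le at\},\qquad a=1,\dots,2R .
\]
Two slabs whose indices have the same parity are at distance at least
$n_1/(2R)$. With $A_U=\bigcup_{a\in U}A_a$, set
\[
\widehat\Sigma_e=\frac1{2\,R!}\sum_U(-1)^{R-|U|}\,|U|^R\,T(P_{A_U})
-\overline X\,\overline X^T .
\]
The sum is over the nonempty sets $U\subset\{1,\dots,2R\}$ whose elements
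all have the same parity.

\begin{thm}\label{t:main}
Let $0<s<1/2$.
\begin{enumerate}
\item Let $h\to0$, $nh\ge n^\gamma$ and $R\ge1+4/\gamma$ for some
$\gamma>0$. For every field in $\mathcal H(s,\chi)$,
\[
\widehat\Sigma_e-\Sigma_e=P_n\Lambda+o_p(n^{-1/2})
+O_p\Big(\Big[h^{2s}+\frac{\chi(n_1/(2R))}{nh}\Big]\log n\Big).
\]
\end{enumerate}
Suppose now that $\chi(t)=c_0t^{-\theta}$ with $c_0,\theta>0$, and let
$s^*$ be given by \eqref{e:sstar}.
\begin{enumerate}\setcounter{enumi}{1}
\item If $s>s^*$, take $h=n^{-c_1}$ with $1/(4s)<c_1<1/(4s^*)$, and
$R\ge1+4/(1-c_1)$. Then $\widehat\Sigma_e$ is asymptotically linear and
satisfies \eqref{e:clt} for every field in $\mathcal H(s,\chi)$. Moreover
$\widehat\Sigma_e-\Sigma_e=O_p(n^{-1/2})$ uniformly over this class.
\item If $s<s^*$, there is $\delta>0$ such that for large $n$
\[
\inf_{T_n}\ \sup_{\mathcal H(s,\chi)}
\Prob\big(\|T_n-\Sigma_e\|\ge n^{-1/2+\delta}\big)\ge\tfrac14 ,
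\]
where the infimum is over all estimators.
\end{enumerate}
\end{thm}

\subsection{The optimal rate for a regular density}
For $0<s\le1/2$ let $\mathcal P(s,\chi)$ be the class of stationary fields
satisfying \eqref{e:mix} and the following conditions. The variable $Y$
takes values in $[0,1]$, where it has an $M$-Lipschitz density
$f\ge1/M$. Moreover
\[
\E(\|X\|^4|Y)\le M,\qquad
\int_0^{1-u}\|r(y+u)-r(y)\|^2dy\le Mu^{2s}\quad(0<u<1).
\]

\begin{thm}\label{t:rate}
Suppose that $\chi>0$ and $\inf_{t\ge1}\chi(2t)/\chi(t)>0$. Then
\[
\inf_{T_n}\sup_{\mathcal P(s,\chi)}\E\|T_n-\Sigma_e\|\asymp
v_n:=n^{-1/2}+n^{-\frac{4s}{1+4s}}
+\Big(\frac{\chi(n^{1/N})}{n}\Big)^{\frac{2s}{1+2s}} .
\]
\end{thm}

\begin{rem}
The first two terms form the \emph{i.i.d.} rate. The third appears because
a rough component of $r$ cannot be told apart from a weak random
perturbation that varies slowly in space. For $\chi(t)=c_0t^{-\theta}$ we
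have $v_n\asymp n^{-1/2}$ if and only if $s\ge s^*$. For logarithmic decay
this holds only at $s=1/2$. In the fields that prove the lower bound the
$Y_\bi$ are independent and, for $d=1$, the pairs $(Z_\bi,Z_\bj)$,
$\bi\ne\bj$, have uniformly bounded densities. So a local dependence
condition would not improve the rate.
\end{rem}

\section{Inverse regression for spatial prediction}\label{s:pred}

To predict a real stationary field $(\xi_\bi)$ from $d$ neighbouring
values, Loubes and Yao apply inverse regression to $Y_\bi=\xi_\bi$ and
$X_\bi=(\xi_{\bi+\bj_1},\dots,\xi_{\bi+\bj_d})$. If $\xi$ satisfies
\eqref{e:mix}, so does this associated process, with a shifted function
$\chi$. Gaussian fields are the basic example for the linearity condition.
For them $\E\|r(Y)/f(Y)\|^4=\infty$ unless $r=0$, so assumption (3.1) of
\cite{LY} fails. Theorem~\ref{t:kernel} does apply.

\begin{cor}\label{c:gauss}
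Let $\xi$ be a centered stationary Gaussian field with a continuous
positive spectral density. Take $K$ as in Theorem~\ref{t:kernel},
$h=n^{-1/3}$ and $e=n^{-3/5}$. Then $\Sigma_{e,n}$, computed from the
associated process, is asymptotically linear and satisfies \eqref{e:clt}.
\end{cor}

\begin{rem}
An asymptotically linear $T_n$ is jointly asymptotically normal with the
empirical covariance $\Sigma_n$. If $\Sigma$ is invertible, the delta
method then gives a central limit theorem for $\Sigma_n^{-1}T_n$ and for
its spectral projector on the $\operatorname{rank}\Sigma_e$ leading
eigenvalues. This projector determines the directions used by the
predictor. Our lower bounds concern the matrix $\Sigma_e$ and say nothing
about these directions alone.
\end{rem}

\section{Conclusion}\label{s:con}

Under the mixing condition \eqref{e:mix}, kernel inverse regression needs
no mixing rate in the smooth case. For a rough inverse regression the rate
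matters, and \eqref{e:sstar} gives the exact trade-off between smoothness
and dependence. We have settled the boundary case $s=s^*$ only for regular
densities. Our upper bounds use the fact that \eqref{e:mix} does not
involve the sizes of $S$ and $S'$. They do not cover coefficients that grow
with these sizes.

\section{Proofs and technical results}\label{s:proofs}

\subsection{On Lemma \ref{l:known}}
We recall Bradley's argument for (1). Let $U,V$ be centered, with unit
variances and correlation $c$. Translate the pair by $m$ successive
multiples of a long vector. The union of the translates of $S$ stays at
distance at least $t$ from that of $S'$. By \eqref{e:mix}, the $m$ pairs
converge in law to independent copies as the vector grows. If it grows
fast enough with $m$, the normalized sums converge in law to a standard
Gaussian pair $(G,G')$ with correlation $c$. Hence
\[
|c|\le|\arcsin c|=2\pi\,|\Prob(G>0,G'>0)-1/4|\le2\pi\chi(t).
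\]
Thus the field is $\rho^*$-mixing, which is the hypothesis of \cite{B92}.
On each of the $t_0^N$ cosets of $t_0\Z^N$, disjoint sets of sites have
maximal correlation at most $1/2$. Applying \cite{UP} to each coset gives
(2).

\subsection{Proof of Lemma \ref{l:U}}
Split each $A_l$ along the cosets of $t_0\Z^N$. This writes $W$ as a sum of
$t_0^{Nk}$ statistics of the same form, built on sets $B_l\subset A_l$ such
that all points of $\bigcup_lB_l$ are at mutual distance at least $t_0$. It
is enough to treat one of them, which we still call $W$.

Let $\bar g_{lc}=g_{lc}-Pg_{lc}$ and
$H=H(\bi_1,\dots,\bi_k)=\sum_ca_c\prod_l\bar g_{lc}(Z_{\bi_l})$. Take
independent uniform signs $\epsilon_\bi$, independent of the field, and put
\[
W_\pm=\sum_{\bi_1\in B_1,\dots,\bi_k\in B_k}(H-\E H)
\prod_l(1\pm\epsilon_{\bi_l}).
\]
For fixed signs, $W_+$ and $W_-$ are centered and depend on disjoint sets
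of sites. So $2|\E W_+W_-|\le(\E W_+^2+\E W_-^2)/2$, and therefore
\[
\E(W_++W_-)^2\le3\,\E(W_+-W_-)^2 .
\]
The monomials $\prod_{l\in L}\epsilon_{\bi_l}$ are orthonormal. Those with
$|L|$ even make up $W_++W_-$, and those with $|L|$ odd make up $W_+-W_-$.
Average over the signs and keep only $L=\emptyset$ on the left. Bounding
variances by second moments on the right, we get
\[
\var W\le3\sum_{|L|\text{ odd}}\E\sum_{(\bi_l)_{l\in L}}
\Big(\sum_ca_c\prod_{l\in L}\bar g_{lc}(Z_{\bi_l})
\prod_{l\notin L}S_{lc}(B_l)\Big)^2 .
\]
For all real $b_c$ we have $(\sum_cb_cg_{lc})^2\le\kappa\sum_cb_c^2g_{lc}^2$
pointwise. With Jensen's inequality this gives
\[
\sum_{\bi\in B_l}\Big(\sum_cb_c\bar g_{lc}(Z_\bi)\Big)^2
\le2\kappa\sum_cb_c^2V_{lc}(B_l).
\]
Use this for one index $l\in L$. For the other indices in $L$ use
$\sum_{\bi\in B_l}\bar g_{lc}(Z_\bi)^2\le2V_{lc}(B_l)$. \qed

\subsection{Two reductions and a deviation bound}
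All our estimators are symmetric matrices. Their quadratic form at a vector
$u$ is the same estimator computed from $(u^TX_\bi,Y_\bi)$. By polarization
we may therefore take $d=1$ in the upper bounds. Next,
$\Sigma_e=Pr^2-\mu^2$ and
$\overline X^2-\mu^2=2\mu(\overline X-\mu)+(\overline X-\mu)^2$, where the
last term has mean $O(1/n)$. Also
\[
\Lambda=\ell-P\ell-2\mu(X-\mu),\qquad\ell=2Xr(Y)-r(Y)^2 .
\]
So it suffices to estimate $Pr^2$ with linear term $(P_n-P)\ell$.

Suppose that $|g|\le C\one_I$, $P\one_I\le C\pi$, $n\pi\ge1$ and
$|A|\asymp n$. The Rosenthal inequality gives, for every $q\ge2$,
\begin{equation}\label{e:dev}
\E\,|(P_A-P)g/\pi|^q\le C_q\,nP\one_I\,(n\pi)^{-q/2}.
\end{equation}

\subsection{Proof of Theorem \ref{t:kernel}}
After rescaling $h$, we may assume that $K$ vanishes outside $[-1,1]$. Put
$F=\max(e,f)$. Since $f\ge0$ and $f''$ is bounded, $f'^2\le Cf$. So
$\sqrt F$ is Lipschitz, uniformly in $e$. Let $I_k=[kh,(k+1)h)$ and let
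$I_k^*$ be its union with its two neighbours. As $h=o(\sqrt e)$, the
function $F$ is within a factor $2$ of $F_k=F(kh)$ on $I_k^*$. With
$\pi_k=P\one_{I_k^*}$ and $\mu_k=P[(1+X^4)\one_{I_k^*}]$,
\begin{equation}\label{e:cells}
\pi_k\le\min(\mu_k,ChF_k),\qquad nhF_k\ge n^\gamma,\qquad
\sum_k\mu_k/F_k\le C\mathcal L_n .
\end{equation}

Let $\Delta_0=f_n-\E f_n$ and $\Delta_1=\varphi_n-\E\varphi_n$. The biases
$\E f_n-f$ and $\E\varphi_n-\varphi$ are $O(h^2)$ uniformly. Let $y\in I_k$
and let $D$ be either $\Delta_j(y)$ or $h\Delta_j'(y)$. Since $K$ and $K'$
are bounded, the Rosenthal inequality gives
\begin{equation}\label{e:D}
\|D\|_2^2\le\frac{CP[X^{2j}\one_{I_k^*}]}{nh^2},\qquad
\|D\|_4^2\le\frac{CP[X^{2j}\one_{I_k^*}]}{nh^2}
+\frac{C(P[X^{4j}\one_{I_k^*}])^{1/2}}{n^{3/2}h^2}.
\end{equation}

\subsubsection*{Linearization}
We have $\sup_{I_k}|\Delta_0|\le|\Delta_0(kh)|+\int_{I_k}|\Delta_0'|$. So
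\eqref{e:dev} with $\pi=hF_k$ yields
$\E\sup_{I_k}|\Delta_0/F|^q\le Cn^{1-\gamma q/2}\pi_k$. Sum over $k$ and
take $q$ large. With probability tending to one, $|f_n-f|\le F/2$ on all of
$\R$. We work on this event and put $a=\varphi_n-\varphi$, $b=f_n-f$.

Where $f\le2e$, we have $r_{e,n}^2\le8r^2+8a^2/F^2$. Where $f>2e$, we have
$f_n\ge f/2>e$ and $r_{e,n}-r=(a-rb)/f_n$. In both cases
\begin{equation}\label{e:lin}
\Big|r_{e,n}^2-r^2-\frac{2r(a-rb)}F\one_{\{f>2e\}}\Big|
\le Cr^2\one_{\{f\le2e\}}+C\,\frac{a^2+r^2b^2}{F^2}.
\end{equation}
We apply $P_n$ to this inequality. The first term on the right gives
$O_p(\tau_n)$. The biases in $a$ and $b$ contribute
$O_p((h^2+h^4/e)\mathcal L_n)=O_p(h^2\mathcal L_n)$. It remains to treat
the terms with $\Delta_1,\Delta_0$ in place of $a,b$.

Let $g$ be a deterministic function of $y$, and let $G$ be a random
absolutely continuous function. With
$\nu(t)=(P_n-P)[g\one_{[t,(k+1)h)}]$,
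\[
(P_n-P)[gG\one_{I_k}]=G(kh)\nu(kh)+\int_{I_k}G'(t)\nu(t)\,dt .
\]
The Cauchy--Schwarz inequality then gives
\begin{equation}\label{e:cell}
\E|(P_n-P)[gG\one_{I_k}]|\le C\Big(\frac{P[g^2\one_{I_k}]}n\Big)^{1/2}
\sup_{t\in I_k}\big(\|G(t)\|_2+h\|G'(t)\|_2\big).
\end{equation}

\subsubsection*{Control of the quadratic terms}
Take $g=r^{2-2j}/F^2$ and $G=\Delta_j^2$, for $j=0,1$. By \eqref{e:D},
\eqref{e:cell} and $\pi_k\le\mu_k$,
\[
\E P_n[gG\one_{I_k}]\le\frac{C\mu_k\pi_k}{nh^2F_k^2}
+\frac{C\mu_k(\sqrt{n\pi_k}+1)}{(nhF_k)^2}\le\frac{C\mu_k}{nhF_k}.
\]
The first summand bounds the integral against $P$, and the second bounds
the integral against $P_n-P$. By \eqref{e:cells}, the sum over $k$ is at
most $C\mathcal L_n/(nh)$.

\subsubsection*{Control of the linear terms}
Take $g=r^{2-j}\one_{\{f>2e\}}/F$ and $G=\Delta_j$. The right side of
\eqref{e:cell} is again at most $C\mu_k/(nhF_k)$. So, at a cost
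$O_p(\mathcal L_n/(nh))$, we may integrate the linear term of
\eqref{e:lin} against $P$ instead of $P_n$. This gives
\[
2\int_{\{f>2e\}}(r\Delta_1-r^2\Delta_0)\,dy
=2(P_n-P)\big[X\,\mathcal K_nr(Y)-\mathcal K_n(r^2)(Y)\big],
\]
where $\mathcal K_nu(y')=\int_{\{f>2e\}}u(y)K_h(y-y')\,dy$. By Jensen's
inequality,
\[
P|\mathcal K_nu|^q\le\int_{\{f>2e\}}|u|^q\,\E f_n\,dy\le2P|u|^q .
\]
For bounded continuous $u$, $\mathcal K_nu\to u$ wherever $f>0$. By
density, $\mathcal K_nu\to u$ in $L^q(P)$ for every $u\in L^q(P)$,
$q=2,4$. So the function in brackets tends to $Xr-r^2$ in $L^2(P)$. By
Lemma~\ref{l:known}(2) we may replace it by this limit at a cost
$o_p(n^{-1/2})$. Adding $(P_n-P)r^2$ gives $(P_n-P)\ell$. \qed

\subsection{Proof of Corollaries \ref{c:clt} and \ref{c:gauss}}
The first is immediate. For the second, a Gaussian field with a continuous
positive spectral density satisfies \eqref{e:mix} for some $\chi\to0$
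\cite{Ro}. Here $f$ is a normal density, $r$ is linear and
$\E(\|X\|^4|Y)\le C(1+Y^4)$. Therefore
\[
\mathcal L_n\le C\int(1+y^4)\min(1,f/e)\,dy=O(\log^{5/2}n),\qquad
\tau_n=O(e\log^{1/2}n).
\]
Since $h^2/e=n^{-1/15}$ and $nhe=n^{1/15}$, Theorem~\ref{t:kernel} applies,
and its remainder is $o_p(n^{-1/2})$. \qed

\subsection{Proof of Theorem \ref{t:main}, parts (1) and (2)}
We write $\pi_I,r_I,d_I$ for the values at $Q=P$, and
$\rho=\rho(n_1/(2R))$. The assumptions give $|r(y)|\le C(1+|y|)$, and
$|d_I|\le C2^{-js}$ for $I\in\mathcal D_j$, $j\ge1$.

\subsubsection*{Step 1: approximation}
Let $\pi^0_k=\Prob(k\le Y<k+1)$. By Markov's inequality,
$(\pi_k^0)^{1-2s}\le C(1+|k|)^{-4}$. Martingale increments are orthogonal,
so
\[
0\le Pr^2-T(P)\le C2^{-2Js}
+\sum_{j=0}^J\ \sum_{I\in\mathcal D_j,\ \pi_I\le2h}\pi_Id_I^2 .
\]
Level $0$ contributes at most $C\sum_k(1+k^2)\min(\pi^0_k,2h)$. A level
$j\ge1$ contributes at most $C2^{-2js}\sum_k\min(\pi_k^0,2^{j+1}h)$. Since
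$\min(x,y)\le x^{1-2s}y^{2s}$, each of these is $O(h^{2s})$. Hence
$|Pr^2-T(P)|\le CJh^{2s}$.

\subsubsection*{Step 2: Taylor expansion}
Let $\Omega_n$ be the event that
\[
|\pi_I(P_{A_a})-\pi_I|\le n^{-\gamma/4}\max(\pi_I,h)
\]
for all slabs $A_a$ and all $I$ of level at most $J$. By \eqref{e:dev},
$\Prob(\Omega_n^c)\le CJn^{1-\gamma q/4}$, which tends to zero for large
$q$. On $\Omega_n$ the same inequalities hold for every $P_{A_U}$. Call $I$
\emph{heavy} if $\pi_I\ge h/2$. On $\Omega_n$ only heavy intervals
contribute to $T(P_{A_U})$, and sums over $I$ are now restricted to them.

Define $\sigma_I\ge1$ by
$\sigma_I^p=1+\E(|X|^p\,|\,Y\in I)+\E(|X|^p\,|\,Y\in I')$. Here and below,
terms that involve $I'$ are omitted at level $0$. We have
\begin{equation}\label{e:sigma}
\sum_I\sigma_I^p\le\frac2h\sum_I
\big(\pi_I+P[|X|^p\one_I]+P[|X|^p\one_{I'}]\big)\le\frac{CJ}h .
\end{equation}
Let $x_I(Q)=(u_1,u_2,v_1,v_2)$ be the integral against $Q-P$ of
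\begin{equation}\label{e:coord}
\Big(\frac{\one_I}{\pi_I},\ \frac{\one_{I'}}{\pi_{I'}},\
\frac{X\one_I}{\sigma_I\pi_I},\ \frac{X\one_{I'}}{\sigma_I\pi_{I'}}\Big).
\end{equation}
The term of $T(Q)$ with index $I$ equals $\pi_I\sigma_I^2G_I(x_I(Q))$, where
\[
G_I(u,v)=\omega\Big(\frac{\pi_I(1+u_1)}h\Big)(1+u_1)
\Big(\frac{r_I/\sigma_I+v_1}{1+u_1}
-\frac{r_{I'}/\sigma_I+v_2}{1+u_2}\Big)^2 .
\]
This is a polynomial of degree two in $v$. On $|u|\le1/2$, its
coefficients and their derivatives of any fixed order are bounded uniformly
in $I$ and $n$. Indeed $|r_I|,|r_{I'}|\le\sigma_I$, and the first factor is
constant unless $\pi_I\le4h$. So $G_I$ differs from its Taylor polynomial
of degree $R$ at $0$ by at most $C|u|^{R-1}(|u|^2+|v|^2)$.

Each coordinate of $x_I(P_{A_a})$ is a centered sum $S(A_a)$ as in
Lemma~\ref{l:U}, for the function in \eqref{e:coord} divided by $|A_a|$.
We have $n\pi_{I'}\ge n\pi_I\ge1$. Also
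$P[|X/\sigma_I|^m\one_I]\le\pi_I$ for $0\le m\le p$, and likewise for $I'$.
The Rosenthal inequality, applied to $S$ and to $V-\E V$, gives for every
$B\subset A_a$
\begin{equation}\label{e:SV}
\|S(B)\|_q^2+\|V(B)\|_{q/2}\le C/(n\pi_I).
\end{equation}
This holds with $q=p$ for the coordinates $v$, and with any fixed $q\ge4$
for the coordinates $u$.

On $\Omega_n$ we have $|u|\le Cn^{-\gamma/4}$. By \eqref{e:sigma} and
\eqref{e:SV}, the total Taylor remainder has, on $\Omega_n$, absolute mean
at most $Cn^{-\gamma(R-1)/4}J/(nh)=O(1/n)$.

\subsubsection*{Step 3: effect of the jackknife}
Fix a parity, and let $x_1,\dots,x_R$ be the vectors $x_I$ of its $R$
slabs. Then $x_I(P_{A_U})$ is the mean of the $x_a$, $a\in U$. Apart from
the factor $1/2$, the estimator gives the weight
$c_m=(-1)^{R-m}\binom Rm m^R/R!$ to the average over the sets $U$ of size
$m$. Finite differences of monomials show that
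\[
\sum_{m=1}^Rc_m=1,\qquad\sum_{m=1}^Rc_mm^{-j}=0\quad(1\le j\le R-1).
\]
Write the Taylor term of degree $k$, $1\le k\le R$, as a $k$-linear form
$\Phi$ evaluated on the diagonal. If $(a_1,\dots,a_k)$ has $l$ distinct
entries, the total weight of $\Phi(x_{a_1},\dots,x_{a_k})$ is
\[
\sum_{m=1}^Rc_m\,\frac{m(m-1)\cdots(m-l+1)}{m^k\,R(R-1)\cdots(R-l+1)} .
\]
This is $0$ if $l<k$, and $(R-k)!/R!$ if $l=k$. So the jackknife replaces
each Taylor term by its average over tuples of \emph{distinct} slabs. The
terms of degree zero add up to $T(P)$.

\subsubsection*{Step 4: terms of degree $k\ge2$}
These form a bounded number of statistics
\[
W=\sum_I\pi_I\sigma_I^2\,b_I\prod_{l=1}^kS_{lI},\qquad|b_I|\le C .
\]
The $S_{lI}$ are coordinates of $x_I$ computed on distinct slabs of the
same parity, and at most two of them are coordinates $v$. Since $p>4$,
H\"older's inequality lets us multiply the bounds \eqref{e:SV}. As $S_{1I}$
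is centered, Lemma~\ref{l:known}(1) gives
\[
\Big|\E\prod_lS_{lI}\Big|\le\rho\,\|S_{1I}\|_2
\Big\|\prod_{l\ge2}S_{lI}\Big\|_2\le C\rho\,(n\pi_I)^{-k/2}
\le\frac{C\rho}{n\pi_I}.
\]
By \eqref{e:sigma}, $|\E W|\le C\rho J/(nh)$. A point $y$ belongs to at
most $J+1$ intervals $I$, and to $I'$ for at most $2J$ intervals $I$. So
Lemma~\ref{l:U} applies with $\kappa=2J+1$ and gives
\[
\var W\le CJ\sum_I\pi_I^2\sigma_I^4(n\pi_I)^{-k}
\le\frac{CJ^2}{n^2h}=o(1/n).
\]

\subsubsection*{Step 5: the linear term}
Let $A$ be the union of all $2R$ slabs. Put $\omega_I=\omega(\pi_I/h)$ and
$\dot\omega_I=(\pi_I/h)\,\omega'(\pi_I/h)$. Differentiating $T$ shows that
the linear term is $(P_A-P)\ell_n$, where
\begin{multline*}
\ell_n=\sum_I\Big[(\omega_I+\dot\omega_I)d_I^2\one_I
+2\omega_Id_I(X-r_I)\one_I\\
-2\omega_Id_I\frac{\pi_I}{\pi_{I'}}(X-r_{I'})\one_{I'}\Big].
\end{multline*}
The contribution of level $j$ is bounded by $C2^{-js}(1+X^2+Y^2)$, and
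these bounds are summable in $L^2(P)$. For a fixed $I$ with $\pi_I>0$, we
eventually have $\omega_I=1$ and $\dot\omega_I=0$. The last terms of the
two halves of $I'$ then cancel, because their values of $\pi_Id_I$ add up
to zero. Moreover
\[
d_I^2+2d_I(X-r_I)=(X-r_{I'})^2-(X-r_I)^2,
\]
with $r_{I'}=0$ at level $0$. The sum telescopes. By dominated convergence,
$\ell_n\to X^2-(X-r(Y))^2=\ell$ in $L^2(P)$. Since $|A|/n\to1$,
Lemma~\ref{l:known}(2) gives $(P_A-P)\ell_n=(P_n-P)\ell+o_p(n^{-1/2})$.
This proves (1).

For (2), note that $1/(4s^*)=\min(1,1/2+\theta/N)$. So we may take
$\gamma=1-c_1>0$. Both $h^{2s}$ and $n^{-\theta/N}/(nh)$ are then smaller
than $n^{-1/2}$ by a power of $n$. The bounds in Steps 1--4 and the bound
$P\ell_n^2\le C$ are uniform over $\mathcal H(s,\chi)$, which gives the
last assertion. \qed

\subsection{Proof of the upper bound in Theorem \ref{t:rate}}
Let $h$ and $b$ be the largest powers of $2$ that do not exceed,
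respectively,
\[
\max\big\{n^{-2/(1+4s)},\ (\chi(n^{1/N})/n)^{1/(1+2s)}\big\}
\quad\text{and}\quad n^{-1/2}.
\]
Then $h\le b$. Take $R=2$ in the definition of the slabs and put
$\rho=\rho(n_1/4)$. The assumption on $\chi$ gives
\begin{equation}\label{e:bal}
h^{2s}+\frac1{n\sqrt h}+\frac\rho{nh}\le Cv_n .
\end{equation}
Partition $[0,1]$ into fine cells of length $h$, and also into coarse cells
of length $b$. On a fine cell $I$ put $\hat\varphi_a=P_{A_a}[X\one_I]/h$.
On a coarse cell $U$ put $\hat f=P_n\one_U/b$. Let
$\hat w=1/\max(\hat f,1/(2M))$. We estimate $Pr^2$ by
$\int_0^1\hat\varphi_1\hat\varphi_3\hat w$, symmetrized when $d>1$. The use
of two separate subsamples is in the spirit of Newey and Robins \cite{NR}.

Put $\bar\varphi=\E\hat\varphi_a$, $\Delta_a=\hat\varphi_a-\bar\varphi$,
$w=1/\E\hat f$ and $H=\bar\varphi(\Delta_1+\Delta_3)+\Delta_1\Delta_3$. The
functions $r$, $f$, $\bar\varphi$, $w$ and $1/w$ are bounded, and
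\begin{equation}\label{e:four}
\int\hat\varphi_1\hat\varphi_3\hat w=\int\bar\varphi^2w
+\int\bar\varphi^2(\hat w-w)+\int Hw+\int H(\hat w-w).
\end{equation}

The first term equals $\int\varphi^2w-\int(\varphi-\bar\varphi)^2w$. We
have $|w-1/f|\le Cb$ and
\[
\int(\varphi-\bar\varphi)^2\le\frac1h\int_0^h\!\int_0^{1-u}
(\varphi(y+u)-\varphi(y))^2\,dy\,du\le Ch^{2s}.
\]
So this term is $Pr^2+O(v_n)$.

Let $\eta=\hat f-\E\hat f$. Then $\E\eta^2\le C/(nb)$,
$|\hat w-w|\le C|\eta|$ and $|\hat w-w+w^2\eta|\le C\eta^2$. Also
$\int\bar\varphi^2w^2\eta$ is the centered empirical mean of a bounded
function. So the second term of \eqref{e:four} is $O(n^{-1/2})$ in $L^1$.

Now let $U$ be $[0,1]$ or a coarse cell, and let $|U|$ be its length. Then
\[
\int_U\Delta_1\Delta_3w=\frac1{|A_1|^2h}\sum_{I\subset U}
w_I\,S_I(A_1)S_I(A_3),
\]
where $w_I$ is the value of $w$ on $I$, and $S_I,V_I$ are associated with
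$X\one_I$ as in Lemma~\ref{l:U}. Put $\lambda=nh$. Each product has
absolute mean value $|\E S_I(A_1)S_I(A_3)|\le C\rho\lambda$. For
$B\subset A_1$ and $B'\subset A_3$, or the reverse, Lemma~\ref{l:known}
gives
\[
\E\big[V_I(B)S_I(B')^2\big]
\le C\lambda^2+C\rho\lambda^{1/2}(\lambda+\lambda^{1/2})\le C\lambda^2 .
\]
The last step uses $\rho\le C\min(1,\lambda)$, which follows from
\eqref{e:bal}. Apply Lemma~\ref{l:U} with $\kappa=1$, and
Lemma~\ref{l:known}(2) to the linear part of $H$. We obtain
\[
\Big\|\int_UHw\Big\|_2\le\frac{C|U|\rho}{nh}
+C|U|^{1/2}\Big(\frac1{n\sqrt h}+\frac1{\sqrt n}\Big)\le C|U|^{1/2}v_n .
\]
This bounds the third term of \eqref{e:four}. For the fourth, use the
Cauchy--Schwarz inequality on each of the $1/b$ coarse cells. Its $L^1$
norm is at most $Cb^{-1}(nb)^{-1/2}b^{1/2}v_n\le Cv_n$. \qed

\subsection{Proof of the lower bounds}
We take $d=1$; any further coordinates are set to zero. Let
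$\bar n=\max_kn_k$, $\bar\chi=\chi(4\sqrt N\,\bar n)$, and
\[
m=\min(m_1,m_2),\qquad m_1=\big\lceil n^{2/(1+4s)}\big\rceil,\qquad
m_2=\big\lceil\big((12\bar n)^N/\bar\chi\big)^{1/(1+2s)}\big\rceil .
\]
Then $m\to\infty$, and $m^{-2s}$ has the order of the sum of the last two
terms of $v_n$.

\begin{lem}\label{l:low}
Let $0<\eps\le m^{-s}/2$. Fix a law for $Y$ and a function $k$ such that
$k(Y)$ is uniform on $\{1,\dots,m\}$. There are laws $\Prob_*$ and
$\Prob_\sigma$, $\sigma\in\R^m$, of stationary fields satisfying
\eqref{e:mix}, with the following properties.
\begin{enumerate}
\item The $Y_\bi$ are i.i.d.\ with the given law. Given $Y$, the variable
$X$ is Gaussian with variance at most $1+2^N$. Its mean is $0$ under
$\Prob_*$ and $\eps\sigma_{k(Y)}$ under $\Prob_\sigma$.
\item On $\mathcal I_\bn$, the mixture of the $\Prob_\sigma$ over
$\sigma\sim\mathcal N(0,I_m)$ is within total variation distance $1/8$ of
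$\Prob_*$.
\end{enumerate}
\end{lem}

\begin{proof}
Let the $\xi_\bi$ be independent standard Gaussian variables, independent
of the $Y_\bi$.

\emph{The case $m=m_1$.} This is the classical \emph{i.i.d.} argument
(compare \cite{BR,R09}). Put $X_\bi=\xi_\bi$ under $\Prob_*$, and
$X_\bi=\eps\sigma_{k(Y_\bi)}+(1-\eps^2)^{1/2}\xi_\bi$ under $\Prob_\sigma$.
Given the $Y_\bi$, the mixture is centered Gaussian with covariance
$I+\eps^2E$. Here $E_{\bi\bj}=1$ if $\bi\ne\bj$ and $k(Y_\bi)=k(Y_\bj)$,
and $E_{\bi\bj}=0$ otherwise. The eigenvalues of $E$ are at least $-1$, and
$x-\log(1+x)\le x^2$ for $x\ge-1/2$. So the Kullback--Leibler divergence
of the mixture from $\Prob_*$ is at most
\[
\tfrac12\eps^4\,\E\operatorname{tr}(E^2)\le\eps^4n^2/(2m)\le1/32 .
\]
Pinsker's inequality gives (2).

\emph{The case $m=m_2$: construction.} Let $u$ and $v$ be the indicators of
the cubes $[-\bar n,\bar n]^N$ and $[-2\bar n,2\bar n]^N$ in $\Z^N$. Put
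\[
g_\pm=\frac{v\pm u}{2(2\bar n+1)^{N/2}},\qquad
G^\pm_{k,\bi}=\sum_\bj g_\pm(\bi-\bj)\,\eta_{k,\bj},
\]
where the $\eta_{k,\bj}$ are further independent standard Gaussian
variables. We have $\sum g_\pm^2\le2^N$ and
$(\sum|g_\pm|)^2\le(12\bar n)^N$. Define
\begin{align*}
X_\bi&=\eps\,G^+_{k(Y_\bi),\bi}+\xi_\bi&&\text{under }\Prob_*,\\
X_\bi&=\eps\big(\sigma_{k(Y_\bi)}+G^-_{k(Y_\bi),\bi}\big)+\xi_\bi
&&\text{under }\Prob_\sigma .
\end{align*}
These fields are stationary and satisfy (1). For
$\bi,\bi'\in\mathcal I_\bn$, the support of $u(\bi-\cdot)$ lies in that of
$v(\bi'-\cdot)$, and the same holds with $\bi$ and $\bi'$ exchanged.
Therefore
\[
\cov(G^+_{k,\bi},G^+_{k,\bi'})-\cov(G^-_{k,\bi},G^-_{k,\bi'})=1 .
\]
So, when $\sigma$ is standard Gaussian, the arrays $(G^+_{k,\bi})$ and
$(\sigma_k+G^-_{k,\bi})$ have the same law on $\mathcal I_\bn$. The
distance in (2) is zero.

\emph{The case $m=m_2$: mixing.} Fix one of these laws, and let $g$ be the
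corresponding function $g_\pm$. Sets at distance more than
$4\sqrt N\,\bar n$ are independent. As $\chi$ is nonincreasing, it suffices
to bound by $\bar\chi$ the maximal correlation of any two disjoint finite
sets $S,S'$.

Let $\eta$ be the finite vector of those $\eta_{k,\bj}$ that can affect the
sites of $S\cup S'$. Then $X_S=a+D\eta+\xi_S$, where the vector $a$ and the
matrix $D$ depend only on $Y_S$. Put $B=D^TD$. By Young's inequality, for
every vector $z$,
\[
z^T(\E B)z=\frac{\eps^2}m\sum_k\sum_{\bi\in S}
\Big(\sum_\bj g(\bi-\bj)z_{k,\bj}\Big)^2
\le\frac{\eps^2(12\bar n)^N}m|z|^2\le\bar\chi\,|z|^2 .
\]

Let $F(\eta)$ be centered and square integrable. Let $F_l$, $l\ge1$, be the
symmetric tensors of its Hermite expansion, normalized so that
$\E F^2=\sum_l|F_l|^2$. Let $\eta'$ be a conditionally independent copy of
$\eta$ given $\mathcal B(S)$. Given $Y_S$, the vectors $\eta$ and $\eta'$
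are jointly Gaussian and standard, with cross-covariance $A=B(I+B)^{-1}$.
By Mehler's formula,
\[
\E\big[\E(F|\mathcal B(S))^2\big]=\E[F(\eta)F(\eta')]
=\sum_{l\ge1}\E\langle F_l,A^{\otimes l}F_l\rangle .
\]
Since $0\preceq A\preceq I$ and $A\preceq B$, we have
$A^{\otimes l}\preceq B\otimes I^{\otimes(l-1)}$. So the last sum is at
most $\bar\chi\,\E F^2$.

By duality, $\|\E(U|\eta)\|_2^2\le\bar\chi\|U\|_2^2$ for every centered
$\mathcal B(S)$-measurable $U$. The same holds for every centered
$\mathcal B(S')$-measurable $V$. Given $\eta$, the variables $U$ and $V$
are independent. Thus
\[
|\E UV|=\big|\E[\E(U|\eta)\E(V|\eta)]\big|\le\bar\chi\,\|U\|_2\|V\|_2 .
\qedhere
\]
\end{proof}

Call $\sigma$ \emph{good} if $\max_k|\sigma_k|\le2\sqrt{\log m}$, if
$m^{-1}\sum\sigma_k^2\le2$, and if the empirical variance of the $\sigma_k$
is at least $1/2$. A standard Gaussian vector is good with probability
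tending to one. We have $\Sigma_e=0$ under $\Prob_*$, and
$\Sigma_e\ge\eps^2/2$ under $\Prob_\sigma$ for good $\sigma$. Apply
Lemma~\ref{l:low}(2) to the event $\{T_n\ge\eps^2/4\}$. For every estimator
$T_n$, one of these laws satisfies
\begin{equation}\label{e:test}
\Prob(|T_n-\Sigma_e|\ge\eps^2/4)\ge\tfrac7{16}-o(1)\ge\tfrac14 .
\end{equation}
It remains to place these laws in our classes. It is enough to check the
bounds on $X$ and $r$ with some constant in place of $M$, because $X$ may
afterwards be multiplied by a small constant.

\subsubsection*{Proof of Theorem \ref{t:main}(3)}
Let $Y$ be uniform on $\{1/m,2/m,\dots,1\}$, with $k(y)=my$, and let
$\eps=m^{-s}/\log m$. Extend $r$ linearly between these points and by
constants outside. For good $\sigma$ we have $|r|\le m^{-s}$, so
\[
|r(y)-r(y')|\le2m^{-s}\min(1,m|y-y'|)\le2|y-y'|^s .
\]
The moment conditions follow from Lemma~\ref{l:low}(1). Finally,
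\[
m^{-2s}\asymp n^{-4s/(1+4s)}+n^{-2s(1+\theta/N)/(1+2s)} .
\]
If $s<s^*$, one of these two terms exceeds $n^{-1/2}$ by a power of $n$,
and \eqref{e:test} gives the claim. \qed

\subsubsection*{Proof of the lower bound in Theorem \ref{t:rate}}
Let $Y$ be uniform on $[0,1]$, with $k(y)=\lceil my\rceil$, and let
$\eps=m^{-s}/2$. For good $\sigma$, the step function $r$ satisfies
$|r|\le1$ and, since $s\le1/2$,
\[
\int_0^{1-u}(r(y+u)-r(y))^2dy\le4\min(1,mu)\int_0^1r^2
\le8\eps^2(mu)^{2s}=2u^{2s}.
\]
So \eqref{e:test} gives the last two terms of $v_n$.

For the first term, take \emph{i.i.d.} observations with $Y$ uniform and
$X=\vartheta Y+\xi$, where $\vartheta\in\{1,1+n^{-1/2}\}$. The two values
of $\Sigma_e=\vartheta^2/12$ differ by at least $n^{-1/2}/6$. The
Kullback--Leibler divergence between the two samples is $1/6$. Le Cam's
two-point bound gives a risk of at least $cn^{-1/2}$. \qed

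\end{document}
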